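# Dimension-free full error analysis for the training of wide deep neural networks by stochastic gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A full error analysis of a deep learning algorithm controls its approximation, generalization, and optimization errors together. We give such an analysis for averaged one-pass stochastic gradient descent on all parameters of a fully connected ReLU network of any fixed depth. Training starts from a single Gaussian initialization, the learning rate is chosen on held-out data, and the final output is clipped. We assume that the inputs lie in the Euclidean unit ball, that the labels lie in $[0,1]$, and that the width is at least $M^{15}$, where $M$ is the number of training samples. The resulting bound holds for every such data distribution. The input dimension enters neither the rate, nor the constants, nor the required width. For Lipschitz targets on a set with covering numbers $O(r^{-s})$, $s>1$, the mean square error is $O(M^{-2/(s+2)}\ln^4M)$. On every connected compact set of diameter $\Delta>0$, the algorithm is minimax optimal for noisy Lipschitz regression up to a factor $O(\Delta^{-1}\ln^4M)$. The main new tool is a dimension-free approximation theorem for the tangent kernel of the network, which we prove by means of random hyperplane tessellations.

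**Contents.** 1 Introduction · 2 Deep neural networks · 3 Separate analyses of the three errors · 4 Overall error analysis

## 1 Introduction

Deep neural networks (DNNs) are routinely trained on inputs with thousands of coordinates, although learning a general Lipschitz function of $d$ variables requires exponentially many samples in $d$. The usual explanation is that realistic inputs occupy only a small part of the space. To turn this explanation into a theorem about a training algorithm, one has to control the *approximation error*, the *generalization error*, and the *optimization error* at the same time (cf., e.g., the survey [20]).

Beck, Jentzen, & Kuckuck [5] gave an analysis of this kind. Their main result, [5, Theorem 4.5], allows any input distribution on any compact set, and the geometry of the set enters through a covering number. Their algorithm, however, is a search among $K$ random parameter vectors. On a cube and at accuracy $\varepsilon$, the bound in [5, Theorem 1.1] is informative only when $\ln K$ is at least of order $\varepsilon^{-4d}$. The subsequent analyses [17, 18] permit gradient steps, but their bounds do not improve with the number of steps.

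We show that, for wide networks, stochastic gradient descent (SGD) can replace the search at this level of generality. It needs one initialization and no knowledge of the input set, and it is not affected by the ambient dimension. Theorem 1.1 is a special case of our results.

**Theorem 1.1.** *For every $L\in\mathbb N$ there exists $c\in(0,\infty)$ with the following property.*

*Let $d,M,n\in\mathbb N$ satisfy $M\ge2$ and $n\ge M^{15}$, and let $A,\Lambda\in[1,\infty)$, $s\in(1,\infty)$. Let $D$ be a compact subset of the Euclidean unit ball of $\mathbb R^d$ which, for every $r\in(0,1]$, is covered by at most $Ar^{-s}$ balls of radius $r$ with centers in $D$. Let $\varphi\colon D\to[0,1]$ be $\Lambda$-Lipschitz, and let $(X_m,Y_m)$, $1\le m\le 2M$, be i.i.d. random variables in $D\times[0,1]$ with $\mathbb E[Y_1|X_1]=\varphi(X_1)$.*

*Let $\mathcal N^\theta$ be the fully connected ReLU network with parameter vector $\theta$ and layer dimensions $(l_0,\dots,l_{L+1})=(d,n,\dots,n,1)$. Let $G^\theta(x)$ be its gradient in $\theta$ as computed by backpropagation, and let $\mathfrak c(y)=\min\{1,\max\{0,y\}\}$. Let $\Theta_0$ be independent of the data, with independent entries, the weights and biases of layer $k$ having law $N(0,2/l_k)$.*

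*For $1\le j\le J=\lceil\log_2M\rceil$ and $1\le t\le M$ let $\gamma_j=2^{-j}L^{-2}$, $\Theta_{j,0}=\Theta_0$, and*
$$\Theta_{j,t}=\Theta_{j,t-1}-\frac{\gamma_j}{n}\bigl(\mathcal N^{\Theta_{j,t-1}}(X_t)-Y_t\bigr)G^{\Theta_{j,t-1}}(X_t),\qquad \bar\Theta_j=\frac1M\sum_{t=0}^{M-1}\Theta_{j,t}.\tag{1}$$
*Let $\Xi$ be the first of $\bar\Theta_1,\dots,\bar\Theta_J$ which minimizes*
$$\theta\mapsto\sum_{m=M+1}^{2M}|\mathfrak c(\mathcal N^\theta(X_m))-Y_m|^2\tag{2}$$
*among these vectors. Then*
$$\mathbb E\int_D|\mathfrak c(\mathcal N^\Xi(x))-\varphi(x)|^2\,\mathbb P_{X_1}(dx)\le \frac{c\,s}{s-1}\,\Lambda^2(\ln M)^4\Bigl(\frac AM\Bigr)^{2/(s+2)}.\tag{3}$$

Theorem 1.1 follows from Corollary 4.2, which is derived from our main result, Theorem 4.1. That theorem makes no geometric assumption on the inputs. For a $\Lambda$-Lipschitz target on the unit ball and *any* input distribution on that ball, it bounds the mean square error by
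$$c\,\Lambda^2(\ln M)^4\,\inf_\Gamma\Bigl[\mathbb E\operatorname{dist}(X_1,\Gamma)^2+\Bigl(\frac{1+\operatorname{length}\Gamma}{M}\Bigr)^{2/3}\Bigr].\tag{4}$$
The infimum runs over all rectifiable curves in the ball, as in the theory of principal curves [21]. Corollary 4.4 shows that the algorithm is minimax optimal for noisy Lipschitz regression, up to a multiple of $(\ln M)^4$, on each connected compact set with more than one point.

We now comment on the objects in Theorem 1.1. The law of $\Theta_0$ is the fan-out version of the initialization of He et al. [14], applied to the biases as well. Recursion (1) is plain SGD for the squared loss, without projection, penalty, or frozen layers. The selection (2) resembles the one in [5], but it compares only $\lceil\log_2M\rceil$ candidates.

For $n=M^{15}$ the number of arithmetic operations is linear in $d$ and polynomial in $M$. For fixed $s$, $A$, $\Lambda$, and $L$, the algorithm therefore overcomes the curse of dimensionality. The set $D$ need not be a manifold and $X_1$ need not have a density. For example, for an integer $s\ge2$, the set $D$ may be any 1-Lipschitz image of the unit ball of $\mathbb R^s$, in which case $A=3^s$.

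The result has limitations. The width exponent is large and has not been optimized, and $c$ depends on the depth. The network stays close to its linearization during training, so we make no claim about feature learning. We also do not exploit smoothness beyond Lipschitz continuity.

Earlier work falls into three groups.

* *Rates in terms of intrinsic dimension.* These are classical for nearest neighbor rules [23]. For DNNs, the results of Nakada & Imaizumi [27], Jiao et al. [19], and Nagler & Langer [26] concern approximation and empirical risk minimization, and do not include the optimization error.
* *Rates for trained networks.* Kuzborskij & Szepesvári [24] obtain the ambient rate $M^{-2/(d+2)}$ for Lipschitz targets and shallow ReLU networks. Nitanda & Suzuki [28] and, for deep ReLU networks, Zhou et al. [32] show that gradient methods attain optimal rates of kernel regression. Such rates depend on the spectrum of the kernel and on the regularity of the target relative to it, and both depend on the input distribution. See also [22] for gradient descent with pruning.
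* *Kernel methods on thin sets.* On spheres, ReLU tangent kernels generate the same space as the Laplace kernel [7, 11]. Restrictions of such kernels to smooth manifolds can be studied by trace theorems [10]. Hamm & Steinwart [13] treat general sets with Gaussian kernels of tuned bandwidth. The constants in these approaches depend on the manifold or on $d$.

To our knowledge, no earlier result gives the intrinsic rate for gradient-trained DNNs on arbitrary sets with constants independent of $d$.

The new step is Theorem 3.3. It states that a Lipschitz function can be approximated near a curve by a function whose squared tangent kernel norm is, up to logarithms, at most one plus the length of the curve. Its proof combines the extension of Lipschitz functions by random partitions, due to Lee & Naor [25], with the known relation between hyperplane tessellations and exponential kernels (cf. O'Reilly & Tran [29]).

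Section 2 describes the networks and their linearization. Section 3 estimates the three errors one at a time. Section 4 combines the estimates and proves the lower bound.

## 2 Deep neural networks

The tangent kernel in Section 2.2 is due to Jacot et al. [15], and the Gaussian integrals we use can be found in Cho & Saul [8]. Lemmas 2.6 and 2.7 follow ideas of Allen-Zhu et al. [1] and Arora et al. [3]. We include proofs because we need biases and constants which do not depend on $d$.

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ which depends only on $L$. The symbol $\|\cdot\|$ denotes the Euclidean norm, also for tuples of matrices. We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$, $\mathbb S$ for the unit sphere of $\mathbb R^{d+1}$, and $\angle(a,b)\in[0,\pi]$ for the angle between two vectors. A *curve* $\Gamma$ is a rectifiable path in $\mathbb B$, possibly constant or self-intersecting, and $|\Gamma|$ is its length.

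### 2.1 Description of DNNs and of the algorithm

**Definition 2.1.** Let $(l_0,\dots,l_{L+1})=(d,n,\dots,n,1)$, and let $\mathfrak r(z)=\max\{z,0\}$ act coordinatewise. A parameter vector is a tuple $\theta=(V_1,\dots,V_{L+1})$, where $V_k\in\mathbb R^{l_k\times(l_{k-1}+1)}$ consists of a weight matrix $W_k$ followed by a column of biases. For an input $x$ put
$$h_0=(x,1),\qquad z_k=V_kh_{k-1},\qquad h_k=(\mathfrak r(z_k),1),\qquad \mathcal N^\theta(x)=z_{L+1}.$$
Let $\mathbf D_k$ be the diagonal matrix with entries $\mathbb 1_{\{z_{k,i}>0\}}$, and put
$$\delta_{L+1}=1,\qquad q_k=W_{k+1}^\top\delta_{k+1},\qquad \delta_k=\mathbf D_kq_k,\qquad G^\theta(x)=(\delta_kh_{k-1}^\top)_{1\le k\le L+1}.$$

For fixed $x$ the map $\theta\mapsto\mathcal N^\theta(x)$ is locally Lipschitz. Its gradient is $G^\theta(x)$ whenever no $z_{k,i}$ vanishes. This holds for almost every $\theta$, since each neuron has its own bias.

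**Setting 2.2.** For the rest of the article let $d,L,M,n\in\mathbb N$ satisfy $M\ge2$ and $n\ge M^{15}$. Let $(X_m,Y_m)$, $1\le m\le2M$, be i.i.d. in $\mathbb B\times[0,1]$. Let $\mu$ be the law of $X_1$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Let $\varphi\colon\mathbb B\to[0,1]$ be measurable, let $\sigma\in[0,1]$, and assume that almost surely
$$\mathbb E[Y_1|X_1]=\varphi(X_1),\qquad \operatorname{Var}(Y_1|X_1)\le\sigma^2.$$
Define $\Theta_0,J,\gamma_j,\bar\Theta_j,\Xi$ as in Theorem 1.1, and put
$$f_0=\mathcal N^{\Theta_0},\qquad \mathcal E=\mathbb E\|\mathfrak c\circ\mathcal N^\Xi-\varphi\|_\mu^2\in[0,1].$$

### 2.2 The tangent kernel

For a positive semidefinite kernel $k$, let $\|\cdot\|_k$ be the norm of its reproducing kernel Hilbert space. We use the following characterization (cf. [2]). A function $g$ belongs to this space with $\|g\|_k\le b$ if and only if, for all finite families of points $x_i$ and real numbers $c_i$,
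$$\Bigl|\sum_ic_ig(x_i)\Bigr|^2\le b^2\sum_{i,j}c_ic_jk(x_i,x_j).\tag{5}$$

**Lemma 2.3.** *Let $a,b$ be elements of a Hilbert space and let $\vartheta=\angle((a,1),(b,1))$. Then $\vartheta\le\|a-b\|$. If $\|a\|,\|b\|\le1$, then also $\|a-b\|\le2\vartheta$ and $\vartheta\le\pi/2$.*

*Proof.* Assume $a\ne b$. The line through $(a,1)$ and $(b,1)$ has distance at least $1$ from the origin. Radial projection onto the unit sphere therefore does not lengthen the segment between these points, which gives the first claim. Computing the area of the triangle they form with the origin in two ways gives $\|a-b\|\le\|(a,1)\|\,\|(b,1)\|\sin\vartheta\le2\vartheta$. Finally, $1+\langle a,b\rangle\ge0$. ∎

Put $\Sigma_0(x,y)=1+\langle x,y\rangle$. For $1\le k\le L$ let $U_k$ be a centered Gaussian field on $\mathbb B$ with covariance $\Sigma_{k-1}$ and correlation $t_k$. Define
$$\Sigma_k(x,y)=1+2\,\mathbb E[\mathfrak r(U_k(x))\mathfrak r(U_k(y))],$$
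$$\Pi_k(x,y)=2\,\mathbb P(U_k(x)>0,\,U_k(y)>0)=\tfrac12+\tfrac1\pi\arcsin t_k(x,y).$$
The *tangent kernel* is
$$\mathcal K=\sum_{k=1}^L\Sigma_{k-1}\Pi_k\Pi_{k+1}\cdots\Pi_L.$$
Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\mathcal K_x=\mathcal K(x,\cdot)$. We also put
$$\iota(x)=\frac{(x,1)}{\|(x,1)\|}\in\mathbb S,\qquad \mathcal A(u,v)=\arcsin\langle u,v\rangle\quad(u,v\in\mathbb S).$$
All these kernels are positive semidefinite, by the Schur product theorem and because $\arcsin$ has nonnegative Taylor coefficients.

If $(Z,Z')$ has the same law as $(-Z,-Z')$, then
$$2\,\mathbb E\,\mathfrak r(Z)^2=\mathbb EZ^2,\qquad 2\,\mathbb E|\mathfrak r(Z)-\mathfrak r(Z')|^2\le\mathbb E|Z-Z'|^2.\tag{6}$$
The inequality follows from $|\mathfrak r(z)-\mathfrak r(z')|+|\mathfrak r(-z)-\mathfrak r(-z')|=|z-z'|$.

**Lemma 2.4.** *For all $x,y\in\mathbb B$ and all $g$ with $\|g\|_{\mathcal A}<\infty$ it holds that*

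1. $\mathcal K(x,x)\le2L^2$,
2. $\|\mathcal K_x-\mathcal K_y\|_{\mathcal K}^2\lesssim\|x-y\|$, *and*
3. $\|g\circ\iota\|_{\mathcal K}\lesssim\|g\|_{\mathcal A}$.

*Proof.* By (6), $\Sigma_{k-1}(x,x)=\|x\|^2+k$. Since $\Pi_k(x,x)=1$, we obtain $\mathcal K(x,x)\le L(L+3)/2\le2L^2$.

Next, (6) and induction show that
$$\Sigma_k(x,x)+\Sigma_k(y,y)-2\Sigma_k(x,y)\le\|x-y\|^2.$$
The kernel $\Sigma_{k-1}-1$ is an inner product of Hilbert space vectors. Lemma 2.3 hence gives $\arccos t_k(x,y)\le\|x-y\|$, so that $0\le1-\Pi_k(x,y)\le\|x-y\|/\pi$. The $k$-th summand of $\mathcal K$ thus contributes at most $\|x-y\|^2+2(L+1)L\|x-y\|/\pi$ to $\mathcal K(x,x)+\mathcal K(y,y)-2\mathcal K(x,y)$. This proves item 2.

Finally, multiply out the first summand of $\mathcal K$, which is $(1+\langle x,y\rangle)\prod_{k}(\frac12+\frac1\pi\arcsin t_k)$. All resulting terms are positive semidefinite, and one of them is $2^{1-L}\pi^{-1}\mathcal A(\iota(x),\iota(y))$. Item 3 now follows from (5). ∎

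### 2.3 DNNs at initialization

**Lemma 2.5.** *For all $x,y\in\mathbb B$ it holds that $\mathbb Ef_0(x)^2\le2L+4$ and $\mathbb E|f_0(x)-f_0(y)|^2\le2\|x-y\|^2$.*

*Proof.* Apply (6) conditionally on the preceding layers. For $1\le k\le L$ this gives
$$\mathbb E\|h_k(x)\|^2=\mathbb E\|h_{k-1}(x)\|^2+1,\qquad \mathbb E\|h_k(x)-h_k(y)\|^2\le\mathbb E\|h_{k-1}(x)-h_{k-1}(y)\|^2.$$
The entries of $V_{L+1}$ have variance $2$, and both claims follow. ∎

**Lemma 2.6.** *Let $x,y\in\mathbb B$ and $\alpha\in[n^{-1/2},1]$. Outside an event of probability $\lesssim1/n$, the following hold at $\theta=\Theta_0$ for all $1\le k\le L$:*

1. $\|h_k(x)\|\lesssim1$, $\|W_{L+1}\|\lesssim\sqrt n$, *and, if $k\ge2$,* $\|W_k\|_{\rm op}\lesssim1$;
2. $\|q_k(x)\|_\infty\lesssim\ln n$ *and* $|f_0(x)|\lesssim\ln n$;
3. *at most $2\alpha n$ indices $i$ satisfy* $|z_{k,i}(x)|\le\alpha n^{-1/2}$;
4. $|n^{-1}\langle G^{\Theta_0}(x),G^{\Theta_0}(y)\rangle-\mathcal K(x,y)|\lesssim n^{-1/4}\ln n$.

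*Proof.* Call an event *likely* if its complement has probability $\lesssim1/n$. The number of likely events that we intersect depends only on $L$. We use two standard facts (see [31, Chapters 2 and 4]).

* A standard Gaussian $a\times b$ matrix has operator norm $\lesssim\sqrt{a+b}$ with probability at least $1-2e^{-(a+b)}$.
* By Bernstein's inequality, an average of $n$ independent variables with subexponential norms $\lesssim1$ is likely to differ from its mean by $\lesssim n^{-1/2}\ln n$. This covers bounded variables and variables dominated by a product of two centered Gaussians of variance $\lesssim1$.

The first fact gives the matrix bounds in item 1. They imply $\|\delta_k\|\le\|q_k\|\lesssim\sqrt n$. No bound on $\|W_1\|_{\rm op}$ will be needed.

*Forward pass.* Put $\hat\Sigma_k(x,y)=\langle h_k(x),h_k(y)\rangle$, so that $\hat\Sigma_0=\Sigma_0$. Given $V_1,\dots,V_{k-1}$, the pairs $\sqrt{n/2}\,(z_{k,i}(x),z_{k,i}(y))$ are i.i.d. centered Gaussian with covariance $\hat\Sigma_{k-1}$. Their variances are at least $1$. A centered Gaussian pair with variances $a,b$ and correlation $t$ satisfies
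$$2\,\mathbb E[\mathfrak r(Z)\mathfrak r(Z')]=\pi^{-1}\sqrt{ab}\,\bigl(\sqrt{1-t^2}+t(\pi-\arccos t)\bigr).$$
The last factor has derivative $\pi-\arccos t$. The expression is therefore Lipschitz in the covariance matrix as long as $1\le a,b\lesssim1$. By Bernstein's inequality and induction, it is likely that
$$|\hat\Sigma_k-\Sigma_k|\lesssim n^{-1/2}\ln n\quad\text{at }(x,x),\ (x,y),\ (y,y),\qquad 0\le k\le L.\tag{7}$$
This completes item 1. Moreover, the events in item 3 are conditionally independent, each with probability at most $\alpha$. By Chernoff's inequality, more than $2\alpha n$ of them occur with probability at most $e^{-\alpha n/3}$. This proves item 3.

*Backward vectors.* We have $q_k(x)^\top=W_{L+1}\mathbf D_LW_L\cdots\mathbf D_{k+1}W_{k+1}$. Condition on $V_1,\dots,V_L$, and suppose that they satisfy the bounds just proved. For every unit vector $e$ determined by $V_1,\dots,V_L$, the variable $\langle e,q_k(x)\rangle$ is then centered Gaussian with variance $\lesssim1$. The same is true of $f_0(x)$. Gaussian tail bounds and a union bound over the coordinate vectors give item 2.

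*Backward inner products.* Put $\hat B_k=l_k^{-1}\langle\delta_k(x),\delta_k(y)\rangle$, so that $\hat B_{L+1}=1$. Fix $k\le L$, and let $P$ be the orthogonal projection onto the span of $\mathfrak r(z_k(x))$ and $\mathfrak r(z_k(y))$. With an independent copy $W'$ of $W_{k+1}$, put
$$\tilde W=W'P+W_{k+1}(I-P),\qquad \tilde q=\tilde W^\top\delta_{k+1}.$$
Let $\mathcal G$ be generated by $W_{k+1}P$ and by all parameters other than $W_{k+1}$. At both inputs, $\mathbf D_k$ and $\delta_{k+1}$ are $\mathcal G$-measurable. Given $\mathcal G$, the entries of $\tilde W$ are i.i.d. with law $N(0,2/l_{k+1})$. Hence the pairs $(\tilde q_i(x),\tilde q_i(y))$ are conditionally i.i.d. centered Gaussian with covariance $2\hat B_{k+1}$ between their components. Their variances are $\lesssim1$ on a likely event in $\mathcal G$.

We have $q_k-\tilde q=Pq_k-P\tilde q$, and $P$ has rank at most $2$. The Gaussian descriptions of $q_k$ and $\tilde q$ above show that $\|q_k-\tilde q\|\lesssim\ln n$ is likely at both inputs. Let $\mathcal I$ be the set of $i$ with $z_{k,i}(x)>0$ and $z_{k,i}(y)>0$. By Bernstein's inequality it is likely that
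$$\hat B_k=\frac1n\sum_{i\in\mathcal I}\tilde q_i(x)\tilde q_i(y)+O(n^{-1/2}\ln n)=\frac{2|\mathcal I|}{n}\hat B_{k+1}+O(n^{-1/2}\ln n).$$
Given $V_1,\dots,V_{k-1}$, the variable $2|\mathcal I|/n$ is an average of bounded i.i.d. variables. Its mean is $\frac12+\frac1\pi\arcsin\hat t$, where $\hat t$ is the correlation associated with $\hat\Sigma_{k-1}$. Since $\arcsin$ is $\frac12$-Hölder, (7) shows that $|2|\mathcal I|/n-\Pi_k(x,y)|\lesssim n^{-1/4}\ln n$ is likely.

Downward induction now gives $|\hat B_k-\Pi_k\cdots\Pi_L|\lesssim n^{-1/4}\ln n$. Item 4 follows from (7) and the identity
$$n^{-1}\langle G^{\Theta_0}(x),G^{\Theta_0}(y)\rangle=\sum_{k=1}^L\hat B_k\hat\Sigma_{k-1}+n^{-1}\hat\Sigma_L.\qquad∎$$

### 2.4 Local linearity of the parametrization function

**Lemma 2.7.** *Let $x\in\mathbb B$ and $\omega\in(0,1]$. Assume that items 1–3 of Lemma 2.6 hold with $\alpha=\omega^{2/3}$. Then every $\theta$ with $\|\theta-\Theta_0\|\le\omega$ satisfies*
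$$\|G^\theta(x)\|\lesssim\sqrt n,\qquad\|G^\theta(x)-G^{\Theta_0}(x)\|\lesssim\sqrt n\,\omega^{1/3}\ln n,\tag{8}$$
$$|\mathcal N^\theta(x)-f_0(x)-\langle G^{\Theta_0}(x),\theta-\Theta_0\rangle|\lesssim\sqrt n\,\omega^{4/3}\ln n.\tag{9}$$

*Proof.* Primes denote quantities at $\theta$. We have $\|z_1'-z_1\|\le\sqrt2\,\omega$. For $2\le k\le L$,
$$\|z_k'-z_k\|\le\|W_k\|_{\rm op}\|z_{k-1}'-z_{k-1}\|+\omega\|h_{k-1}'\|.$$
Induction gives $\|h'_k-h_k\|\le\|z_k'-z_k\|\lesssim\omega$ and $\|h_k'\|\lesssim1$ for $k\le L$. The matrix bounds of item 1 persist at $\theta$, so $\|\delta_k'\|\lesssim\sqrt n$. This proves the first part of (8).

If $\mathbf D_k'$ and $\mathbf D_k$ differ at index $i$, then $|z_{k,i}|\le|z_{k,i}'-z_{k,i}|$. The number of such indices is therefore at most $2\alpha n+n\alpha^{-2}\|z_k'-z_k\|^2\lesssim n\omega^{2/3}$. By item 2,
$$\|\delta_k'-\delta_k\|\le\|W_{k+1}'\|_{\rm op}\|\delta_{k+1}'-\delta_{k+1}\|+\omega\|\delta_{k+1}\|+O(\sqrt n\,\omega^{1/3}\ln n).$$
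For $k=L$ the first term vanishes. Downward induction gives $\|\delta_k'-\delta_k\|\lesssim\sqrt n\,\omega^{1/3}\ln n$, and the second part of (8) follows.

The expression inside the absolute value in (9) is locally Lipschitz in $\theta$ and vanishes at $\Theta_0$. Its gradient equals $G^\theta(x)-G^{\Theta_0}(x)$ almost everywhere. Since the ball is convex, (8) implies (9). ∎

## 3 Separate analyses of the three errors

Section 3.1 contains the approximation theorem, and the series in Lemma 3.1 is classical. Lemma 3.5 is a simple form of the hold-out inequality (cf. [12, Chapter 7]). Lemma 3.6 is a known inequality for the least mean squares rule (cf. [6]). Proposition 3.7 adapts arguments from [4, 9, 16].

### 3.1 The approximation error

#### 3.1.1 Averages over random tessellations

**Lemma 3.1.** *For every $a>0$ the function $a\arcsin t-e^{-\pi a/2}\sinh(a\arcsin t)$ is given on $[-1,1]$ by a power series with nonnegative coefficients.*

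*Proof.* The odd function $y=\sinh(a\arcsin t)$ solves $(1-t^2)y''-ty'=a^2y$. Its Taylor coefficients therefore satisfy
$$c_1=a,\qquad c_{m+2}=\frac{m^2+a^2}{(m+1)(m+2)}\,c_m.$$
The coefficients of $\arcsin$ start from $1$ and satisfy the same recursion with $a=0$. The ratio of corresponding odd coefficients is thus at most
$$a\prod_{m\text{ odd}}\Bigl(1+\frac{a^2}{m^2}\Bigr)=a\cosh\frac{\pi a}2\le ae^{\pi a/2}.$$
The series of $\arcsin$ converges absolutely on $[-1,1]$, and hence so does that of $y$. ∎

On an auxiliary probability space, with probability $\mathbf P$ and expectation $\mathbf E$, take a Poisson process of rate $\pi$ on $(0,\infty)$. Attach to each of its points an independent uniformly distributed vector $w\in\mathbb S$. Two elements $u,v\in\mathbb S$ lie in the same *cell at time $a$* if $\mathbb 1_{\{\langle w,u\rangle>0\}}=\mathbb 1_{\{\langle w,v\rangle>0\}}$ for all vectors $w$ that have arrived by time $a$.

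The cells form a finite partition of $\mathbb S$, which is refined as $a$ increases. A single vector $w$ separates $u$ from $v$ with probability $\angle(u,v)/\pi$. Hence
$$\mathbf P(u\text{ and }v\text{ lie in the same cell at time }a)=e^{-a\angle(u,v)}.\tag{10}$$

**Lemma 3.2.** *Let $a>0$, and let $F$ be a random function on $\mathbb S$ which takes a constant value $F(C)$ on each cell $C$ at time $a$. Assume that $\mathbf E\sum_CF(C)^2<\infty$. Then $g(u)=\frac12\mathbf E[F(u)-F(-u)]$ satisfies*
$$\|g\|_{\mathcal A}^2\le a\,\mathbf E\sum_CF(C)^2.$$

*Proof.* Take finitely many $u_i\in\mathbb S$ and $c_i\in\mathbb R$. Let $\nu$ be the signed measure which puts mass $c_i/2$ at $u_i$ and mass $-c_i/2$ at $-u_i$ for each $i$. The Cauchy–Schwarz inequality gives
$$\Bigl|\sum_ic_ig(u_i)\Bigr|^2=\Bigl|\mathbf E\sum_CF(C)\nu(C)\Bigr|^2\le\Bigl(\mathbf E\sum_CF(C)^2\Bigr)\Bigl(\mathbf E\sum_C\nu(C)^2\Bigr).$$
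We have $\angle(u,\pm v)=\frac\pi2\mp\mathcal A(u,v)$. Therefore (10) yields
$$\mathbf E\sum_C\nu(C)^2=e^{-\pi a/2}\sum_{i,j}c_ic_j\sinh(a\mathcal A(u_i,u_j))\le a\sum_{i,j}c_ic_j\mathcal A(u_i,u_j).$$
The last step uses Lemma 3.1 and the fact that each kernel $\langle u,v\rangle^m$ is positive semidefinite. Now apply (5). ∎

#### 3.1.2 Approximation of Lipschitz functions near a curve

We allow the function to be random, because SGD also has to remove the initial function $f_0$.

**Theorem 3.3.** *Let $\Gamma$ be a curve with $T=1+|\Gamma|\le M$, and let $\Lambda>0$. Let $\psi$ be a random field on $\mathbb B$ which satisfies, for all $x,y\in\mathbb B$,*
$$\mathbb E\psi(x)^2\le\Lambda^2,\qquad\mathbb E|\psi(x)-\psi(y)|^2\le\Lambda^2\|x-y\|^2.$$
*Then there exists a random $g\in\mathcal H$, depending linearly on finitely many values of $\psi$, such that*
$$\mathbb E\|g\|_{\mathcal K}^2\lesssim\Lambda^2T(\ln M)^4\tag{11}$$
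*and, for all $x\in\mathbb B$,*
$$\mathbb E|g(x)-\psi(x)|^2\lesssim\Lambda^2\bigl(\operatorname{dist}(x,\Gamma)+M^{-1}\bigr)^2(\ln M)^4.\tag{12}$$

*Proof.* *Step 1: Passage to the sphere.* Define $\Psi(\pm\iota(x))=\pm\psi(x)$. On its domain, $\Psi$ satisfies
$$\bigl(\mathbb E|\Psi(u)-\Psi(v)|^2\bigr)^{1/2}\le2\Lambda\angle(u,v).\tag{13}$$
For equal signs this follows from Lemma 2.3. For opposite signs the left side is at most $2\Lambda$, and Lemma 2.3 shows that the angle is at least $\pi/2$.

Mark the points of $\Gamma$ at arc lengths $0,1/M,2/M,\dots$, and let $S\subseteq\mathbb S$ consist of their images under $\iota$ and $-\iota$. Then $|S|\le2M^2$. Join consecutive points within each of the two copies, and add one edge between the copies. By Lemma 2.3, this gives a connected graph on $S$ whose edges have total angular length at most $2|\Gamma|+\pi\le\pi T$.

*Step 2: Construction.* Let $\mathbb S$ be the only cell of level $0$. For $1\le j\le J$, the cells of level $j$ are the cells at time $2^j$. Fix an ordering of $S$. For $u\in\mathbb S$, let $p_j(u)$ be the first point of $S$ in the level-$j$ cell of $u$. If this cell contains no point of $S$, put $p_j(u)=p_{j-1}(u)$. By induction, $p_j$ is constant on cells of level $j$. Define
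$$F_j=\Psi\circ p_j-\Psi\circ p_{j-1},\qquad g_j(u)=\tfrac12\mathbf E[F_j(u)-F_j(-u)],\qquad g=\sum_{j=1}^Jg_j\circ\iota.$$
Since $p_0$ is constant, the sum telescopes to
$$g(x)=\tfrac12\mathbf E\bigl[\Psi(p_J(\iota(x)))-\Psi(p_J(-\iota(x)))\bigr].\tag{14}$$

Put $\ell=10\ln M$, so that $\ell>\pi$. Let $\Omega_0$ be the event that, for every $0\le j\le J$, any two points of $S$ in a common cell of level $j$ have angle at most $\ell2^{-j}$. By (10),
$$\mathbf P(\Omega_0^c)\le J|S|^2e^{-\ell}\le4M^{-5}.$$

*Step 3: The norm.* Let $N_j$ be the number of cells of level $j$ which meet $S$. Delete from the graph all edges whose endpoints lie in different cells of level $j$. Each remaining component lies in one cell, so $N_j$ is at most one plus the number of deleted edges. By (10), an edge of angular length $\vartheta$ is deleted with probability at most $2^j\vartheta$. Hence
$$\mathbf EN_j\le1+2^j\pi T.$$

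The function $F_j$ vanishes on the cells which miss $S$. On every other cell, $p_j$ and $p_{j-1}$ are points of $S$ in the same cell of level $j-1$. On $\Omega_0$ their angle is thus at most $\ell2^{1-j}$. Apply Lemma 3.2 to each realization of $\psi$, and then use (13). Since $2^j\le2M$, this gives
$$\mathbb E\|g_j\|_{\mathcal A}^2\le2^j\cdot4\Lambda^2\bigl[\ell^24^{1-j}\,\mathbf EN_j+\pi^2|S|\,\mathbf P(\Omega_0^c)\bigr]\lesssim\Lambda^2\ell^2T.$$
The triangle inequality over the $J$ levels and item 3 of Lemma 2.4 prove (11).

*Step 4: The error.* Fix $x\in\mathbb B$ and $u\in\{\iota(x),-\iota(x)\}$, and put $\rho=\operatorname{dist}(x,\Gamma)+M^{-1}$. There is $v\in S$ with $\angle(u,v)\le\rho$. Let $j^*\le J$ be the last level at which $u$ and $v$ share a cell. Then
$$\mathbf P(j^*=j)\le2^{j+1}\rho,\qquad 0\le j\le J.$$
For $j<J$ this follows from (10), and for $j=J$ the right side exceeds $1$.

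The common cell at level $j^*$ meets $S$. It therefore contains $p_{j^*}(u)$, and hence all later points $p_j(u)$. On $\Omega_0$ we obtain $\angle(p_J(u),v)\le\ell2^{-j^*}$. Consequently,
$$\mathbf E\angle(p_J(u),u)\le\rho+\sum_{j=0}^J\ell2^{-j}\cdot2^{j+1}\rho+4\pi M^{-5}\lesssim\rho(\ln M)^2.$$
By (13) and Minkowski's inequality, $\mathbf E\Psi(p_J(u))-\Psi(u)$ has $L^2(\mathbb P)$-norm $\lesssim\Lambda\rho(\ln M)^2$. Using this for both choices of $u$ in (14) proves (12). ∎

### 3.2 The generalization error

Let $\mathcal S=\int\mathcal K_x\otimes\mathcal K_x\,\mu(dx)$. This is a positive trace class operator on $\mathcal H$, and $\langle v,\mathcal Sv\rangle_{\mathcal K}=\|v\|_\mu^2$. For $\lambda>0$ put
$$\mathfrak n(\lambda)=\operatorname{tr}\bigl(\mathcal S(\mathcal S+\lambda)^{-1}\bigr).$$
This effective dimension will control the influence of the label noise.

**Lemma 3.4.** *Let $\Gamma$ be a curve, let $T=1+|\Gamma|$, and let $\varepsilon\in(0,1]$ satisfy $\mathbb E\operatorname{dist}(X_1,\Gamma)^2\le\varepsilon^2$. Then $\mathfrak n(\lambda)\lesssim T/\varepsilon$ for all $\lambda\ge\varepsilon^2/T$.*

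*Proof.* Mark the points $y$ of $\Gamma$ at arc lengths $0,\varepsilon,2\varepsilon,\dots$. There are at most $T/\varepsilon$ of them. Let $P$ be the orthogonal projection onto the span of the corresponding functions $\mathcal K_y$. Item 2 of Lemma 2.4 gives $\|(I-P)\mathcal K_x\|_{\mathcal K}^2\lesssim\operatorname{dist}(x,\Gamma)+\varepsilon$.

The operator $\mathcal S(\mathcal S+\lambda)^{-1}$ is bounded above both by $I$ and by $\mathcal S/\lambda$. Splitting its trace along $P$ and $I-P$ yields
$$\mathfrak n(\lambda)\le\operatorname{rank}P+\frac1\lambda\int\|(I-P)\mathcal K_x\|_{\mathcal K}^2\,\mu(dx)\lesssim\frac T\varepsilon+\frac\varepsilon\lambda\le\frac{2T}\varepsilon.\qquad∎$$

**Lemma 3.5.** *For every $1\le j\le J$ it holds that $\mathcal E\le3\,\mathbb E\|\mathfrak c\circ\mathcal N^{\bar\Theta_j}-\varphi\|_\mu^2+8J/M$.*

*Proof.* Condition on $\Theta_0$ and on the first $M$ samples. For $1\le i\le J$ put $f_i=\mathfrak c\circ\mathcal N^{\bar\Theta_i}$ and $e_i=\|f_i-\varphi\|_\mu^2$. Let $Z_i$ be the average of $|f_i(X_m)-Y_m|^2-|\varphi(X_m)-Y_m|^2$ over $M<m\le2M$. Each summand has mean $e_i$ and absolute value at most $2|f_i(X_m)-\varphi(X_m)|$. Thus $\operatorname{Var}Z_i\le4e_i/M$.

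Put $U=\sum_i\mathfrak r(|Z_i-e_i|-e_i/2)$. Since $\mathfrak r(|z|-a)\le z^2/(4a)$ for $a>0$, the conditional mean of $U$ is at most $2J/M$. The selected index $i$ satisfies
$$e_i/2\le Z_i+U\le Z_j+U\le3e_j/2+2U.$$
Taking expectations gives the claim. ∎

### 3.3 The optimization error

#### 3.3.1 The linear recursion

Let $0<\gamma\le1/(2L^2)$, so that $\gamma\mathcal K(x,x)\le1$ on $\mathbb B$. The *linear recursion* with start $v_0\in\mathcal H$, inputs $x_t\in\mathbb B$, and labels $y_t\in\mathbb R$ is
$$v_t=v_{t-1}-\gamma\bigl(v_{t-1}(x_t)-y_t\bigr)\mathcal K_{x_t}.\tag{15}$$
For any sequence, a bar denotes the average over $t=0,\dots,M-1$.

**Lemma 3.6.** *Every solution of (15) satisfies*
$$\|v_t\|_{\mathcal K}^2+\gamma\sum_{i=1}^tv_{i-1}(x_i)^2\le\|v_0\|_{\mathcal K}^2+\gamma\sum_{i=1}^ty_i^2.$$

*Proof.* Put $e=v_{t-1}(x_t)$. Then
$$\|v_t\|_{\mathcal K}^2-\|v_{t-1}\|_{\mathcal K}^2\le-2\gamma e(e-y_t)+\gamma(e-y_t)^2=\gamma(y_t^2-e^2).$$
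Sum these inequalities. ∎

**Proposition 3.7.** *Let $\psi\colon\mathbb B\to\mathbb R$ be bounded and measurable, and put $\xi_t=Y_t-\varphi(X_t)$ and $\lambda=1/(\gamma M)$. Let $v$ solve (15) with start $0$, inputs $X_t$, and labels $\psi(X_t)+\xi_t$. Then, for every $g\in\mathcal H$,*
$$\mathbb E\|\bar v-\psi\|_\mu^2\le6\|g-\psi\|_\mu^2+3\lambda\|g\|_{\mathcal K}^2+\frac{12\sigma^2\mathfrak n(\lambda)}M.$$

*Proof.* By linearity, $v_t-g=a_t+b_t$. Here $a$ solves (15) with start $-g$ and labels $(\psi-g)(X_t)$, and $b$ solves (15) with start $0$ and labels $\xi_t$.

Since $X_t$ is independent of $a_{t-1}$, Jensen's inequality and Lemma 3.6 give
$$\mathbb E\|\bar a\|_\mu^2\le\frac1M\sum_{t=1}^M\mathbb E\,a_{t-1}(X_t)^2\le\lambda\|g\|_{\mathcal K}^2+\|g-\psi\|_\mu^2.\tag{16}$$

We next show by induction that $\mathbb E[b_t\otimes b_t]\preceq\gamma\sigma^2I$. Put $R_t=I-\gamma\mathcal K_{X_t}\otimes\mathcal K_{X_t}$, so that $0\preceq R_t\preceq I$ and $b_t=R_tb_{t-1}+\gamma\xi_t\mathcal K_{X_t}$. The variable $\xi_t$ is centered given $X_t$ and the past. Hence the bound at time $t-1$ implies
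$$\mathbb E[b_t\otimes b_t]\preceq\gamma\sigma^2\,\mathbb ER_t^2+\gamma^2\sigma^2\mathcal S\preceq\gamma\sigma^2(I-\gamma\mathcal S)+\gamma^2\sigma^2\mathcal S=\gamma\sigma^2I.$$
In particular, $\mathbb E\,b_t(x)^2\le\sigma^2$ for every $x$. It follows that
$$\mathbb E\bigl[(\xi_t-b_{t-1}(X_t))^2\,\big|\,X_t\bigr]\le2\sigma^2.\tag{17}$$

Let $\zeta_t$ be $(\xi_t-b_{t-1}(X_t))\mathcal K_{X_t}$ minus its conditional mean given the past, which is $-\mathcal Sb_{t-1}$. Then $b_t=(I-\gamma\mathcal S)b_{t-1}+\gamma\zeta_t$, and therefore
$$\bar b=\frac1M\sum_{t=1}^{M-1}Q_t\zeta_t,\qquad Q_t=\gamma\sum_{i=0}^{M-1-t}(I-\gamma\mathcal S)^i.$$
The operators $Q_t$ commute with $\mathcal S$ and satisfy $0\preceq Q_t\preceq\lambda^{-1}I$ and $\mathcal SQ_t\preceq I$. Thus $Q_t\mathcal SQ_t\preceq Q_t\preceq2(\mathcal S+\lambda)^{-1}$. The $\zeta_t$ are martingale differences, and centering does not increase second moments. Together with (17), this gives
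$$\mathbb E\|\bar b\|_\mu^2\le\frac2{M^2}\sum_{t=1}^{M-1}\mathbb E\langle\zeta_t,(\mathcal S+\lambda)^{-1}\zeta_t\rangle_{\mathcal K}\le\frac{4\sigma^2\mathfrak n(\lambda)}M.$$
Combine this with (16) and $\bar v-\psi=\bar a+\bar b+(g-\psi)$. ∎

#### 3.3.2 Comparison of SGD with the linear recursion

**Proposition 3.8.** *There exists $M_0$, depending only on $L$, such that the following holds if $M\ge M_0$. Let $x_0,\dots,x_M\in\mathbb B$, $y_1,\dots,y_M\in[0,1]$, and $0<\gamma\le1/(2L^2)$. Put $\theta_0=\Theta_0$ and*
$$r_t=\mathcal N^{\theta_{t-1}}(x_t)-y_t,\qquad\theta_t=\theta_{t-1}-\frac\gamma nr_tG^{\theta_{t-1}}(x_t).$$
*Let $v$ solve (15) with start $0$, inputs $x_t$, and labels $y_t-f_0(x_t)$. Then, with probability at least $1-1/M$,*
$$|\mathcal N^{\bar\theta}(x_0)-f_0(x_0)-\bar v(x_0)|\le2M^{-1/2}.$$

*Proof.* Since $n\ge M^{15}$, the choice of $M_0$ makes $n$ as large as needed below. Put
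$$R=M(\ln n)^2,\qquad\omega=Mn^{-1/2}(\ln n)^3\in[n^{-1/2},1].$$
Apply Lemma 2.6 with $\alpha=\omega^{2/3}$ to all pairs from $x_0,\dots,x_M$. The total exceptional probability is $\lesssim M^2/n$, and hence at most $1/M$. We work outside this event. Note that
$$\sqrt n\,\omega^{4/3}\ln n=M^{4/3}n^{-1/6}(\ln n)^5\le M^{-1}n^{-1/90}(\ln n)^5.\tag{18}$$
By (9), for every $x\in\{x_0,\dots,x_M\}$ and every $\theta$ with $\|\theta-\theta_0\|\le\omega$,
$$|\mathcal N^\theta(x)-f_0(x)-\langle G^{\theta_0}(x),\theta-\theta_0\rangle|\le\frac1{2M}.\tag{19}$$

Put $w_t=-\gamma\sum_{i=1}^tr_i\mathcal K_{x_i}$. We show by induction on $t\le M$ that $\sum_{i=1}^t|r_i|\le R$. This is clear for $t=0$. Assume that it holds for some $t$.

Successive applications of the first bound in (8) give $\|\theta_i-\theta_0\|\lesssim R/\sqrt n=\omega/\ln n$ for $i\le t$. These iterates therefore lie within distance $\omega$ of $\theta_0$. For $1\le i\le t$, item 4 of Lemma 2.6 and (8) imply
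$$|n^{-1}\langle G^{\theta_0}(x),G^{\theta_{i-1}}(x_i)\rangle-\mathcal K(x,x_i)|\lesssim\omega^{1/3}\ln n.$$
Multiply by $\gamma|r_i|$ and sum. Using $R\le\sqrt n\,\omega$ and (18), we obtain
$$|\langle G^{\theta_0}(x),\theta_i-\theta_0\rangle-w_i(x)|\le\frac1{2M},\qquad 0\le i\le t.\tag{20}$$

Suppose that $t<M$. By (19) and (20), for $1\le i\le t+1$ we have
$$r_i=w_{i-1}(x_i)-\bigl(y_i-f_0(x_i)+e_i\bigr)\quad\text{with }|e_i|\le1/M.$$
Thus, up to time $t+1$, the sequence $w$ solves (15) with start $0$ and labels $y_i-f_0(x_i)+e_i$. These labels have absolute value $\lesssim\ln n$. Lemma 3.6 gives $\sum_{i\le t+1}r_i^2\lesssim M(\ln n)^2$, and hence $\sum_{i\le t+1}|r_i|\lesssim M\ln n$. This is at most $R$ for large $n$, which completes the induction.

The difference $w-v$ solves (15) with start $0$ and labels $e_i$. By Lemma 3.6,
$$|w_t(x_0)-v_t(x_0)|^2\le\mathcal K(x_0,x_0)\,\gamma\sum_{i=1}^te_i^2\le\frac1M.$$
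Finally, apply (19) at $\bar\theta$ and average (20) over $i$. The total error is at most $M^{-1}+M^{-1/2}$. ∎

## 4 Overall error analysis

We now combine the results of Section 3 in Theorem 4.1 and deduce convergence rates from it. The lower bound in Lemma 4.3 is a standard application of Assouad's method (cf. [30, Chapter 2]). We use that a Lipschitz function from a subset of $\mathbb B$ to $[0,1]$ extends to $\mathbb B$ with the same constant and range. For this, apply McShane's formula (cf. [5, Lemma 3.1]) and then $\mathfrak c$.

### 4.1 The overall error estimate

**Theorem 4.1.** *Assume Setting 2.2. Let $\Lambda\ge1$, and let $\varphi_0\colon\mathbb B\to[0,1]$ be $\Lambda$-Lipschitz. Let $\Gamma$ be a curve, let $T=1+|\Gamma|$, and let $\varepsilon>0$ satisfy*
$$\varepsilon^2\ge\max\bigl\{\mathbb E\operatorname{dist}(X_1,\Gamma)^2,\ T/M\bigr\}.$$
*Then*
$$\mathcal E\lesssim\|\varphi-\varphi_0\|_\mu^2+\Lambda^2\varepsilon^2(\ln M)^4+\frac{\sigma^2T}{\varepsilon M}.\tag{21}$$
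*In particular, if $\varphi$ is $\Lambda$-Lipschitz, then $\mathcal E$ is bounded by (4), with $c$ depending only on $L$.*

*Proof.* Since $\mathcal E\le1$ and $\varepsilon^2\ge1/M$, we may assume that $\varepsilon\le1$ and $M\ge M_0$. Then $T\le M$ and $1\le M\varepsilon^2/T\le M$. Let $j\in\{1,\dots,J\}$ be minimal with $2^j\ge M\varepsilon^2/T$. The number $\lambda=1/(\gamma_jM)$ satisfies
$$\varepsilon^2/T\le\lambda\le2L^2\varepsilon^2/T.$$

Let $v$ solve (15) with $\gamma=\gamma_j$, start $0$, inputs $X_t$, and labels $Y_t-f_0(X_t)$. Apply Proposition 3.8 conditionally on the data, and integrate over $x_0$ with respect to $\mu$. Since $|\mathfrak c(z)-\varphi(x_0)|\le\min\{1,|z-\varphi(x_0)|\}$, we obtain
$$\mathbb E\|\mathfrak c\circ\mathcal N^{\bar\Theta_j}-\varphi\|_\mu^2\le2\,\mathbb E\|\bar v-(\varphi-f_0)\|_\mu^2+\frac9M.\tag{22}$$

By Lemma 2.5, the field $\varphi_0-f_0$ satisfies the hypotheses of Theorem 3.3 with a constant $\lesssim\Lambda$. Let $g$ be the resulting approximation. It depends on $\Theta_0$ but not on the data. Apply Proposition 3.7 conditionally on $\Theta_0$, with $\psi=\varphi-f_0$. Together with (22) and Lemma 3.5, this gives
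$$\mathcal E\lesssim\underbrace{\|\varphi-\varphi_0\|_\mu^2+\mathbb E\|f_0+g-\varphi_0\|_\mu^2}_{\text{approximation}}+\underbrace{\lambda\,\mathbb E\|g\|_{\mathcal K}^2+\frac1M}_{\text{optimization}}+\underbrace{\frac{\sigma^2\mathfrak n(\lambda)+J}{M}}_{\text{generalization}}.$$
By (11) and (12), the two terms containing $g$ are $\lesssim\Lambda^2\varepsilon^2(\ln M)^4$. Lemma 3.4 gives $\mathfrak n(\lambda)\lesssim T/\varepsilon$, and $(J+1)/M\lesssim\varepsilon^2\ln M$. This proves (21).

For the last assertion, curves with $T>M$ give a trivial bound. For all other curves, take $\varphi_0=\varphi$ and $\varepsilon^2=\mathbb E\operatorname{dist}(X_1,\Gamma)^2+(T/M)^{2/3}$. ∎

### 4.2 Convergence rates in terms of covering numbers

The next corollary needs covering estimates only down to the target resolution, and the inputs need only be close to the set.

**Corollary 4.2.** *Assume Setting 2.2. Let $A,H\ge1$, $s>1$, $\beta\in(0,1]$, and $h\in(0,1]$ satisfy $Mh^{s+1}\ge A$. Let $D\subseteq\mathbb B$ be a nonempty set which, for every $r\in[h,1]$, is covered by at most $Ar^{-s}$ balls of radius $r$ with centers in $D$. Assume that $\mathbb E\operatorname{dist}(X_1,D)^2\le h^2$ and that $|\varphi(x)-\varphi(y)|\le H\|x-y\|^\beta$ on $\mathbb B$. Then*
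$$\mathcal E\lesssim\frac s{s-1}\Bigl[H^2h^{2\beta}(\ln M)^4+\frac{\sigma^2A}{Mh^s}\Bigr].$$

*Proof.* Put $\kappa=s/(s-1)$, and choose $m\ge0$ with $h\le2^{-m}<2h$. For $0\le k\le m$ let $S_k$ be the set of centers of a cover of radius $2^{-k}$, and let $S_{-1}=\{0\}$. Join each point of $S_k$ to a nearest point of $S_{k-1}$. The resulting connected graph has total length at most
$$\sum_{k=0}^m2^{1-k}A2^{ks}\le\frac{2Ah^{1-s}}{1-2^{1-s}}\le4\kappa Ah^{1-s}.$$
Traversing every edge twice gives a curve $\Gamma$ which passes within $2h$ of each point of $D$. It satisfies $T\le9\kappa Ah^{1-s}\le9\kappa Mh^2$. Hence $\varepsilon=3\sqrt\kappa\,h$ is admissible in Theorem 4.1.

Put $\Lambda=Hh^{\beta-1}$ and $\varphi_0(x)=\sup_{y\in\mathbb B}[\varphi(y)-\Lambda\|x-y\|]$. This function is $\Lambda$-Lipschitz. Since $Hr^\beta-\Lambda r\le Hh^\beta$ for all $r\ge0$, it satisfies $\varphi\le\varphi_0\le\min\{1,\varphi+Hh^\beta\}$. Now apply (21). ∎

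*Proof of Theorem 1.1.* If $A>M$, then (3) follows from $\mathcal E\le1$. Otherwise extend $\varphi$ to $\mathbb B$, and apply Corollary 4.2 with $H=\Lambda$, $\beta=\sigma=1$, and $h=(A/M)^{1/(s+2)}$. ∎

Two further choices of $h$ apply to a set $D$ as in Theorem 1.1 when $A\le M$. For $\beta$-Hölder targets with $\beta\in[\frac12,1]$, the choice $h=(A/M)^{1/(s+2\beta)}$ gives the rate $(A/M)^{2\beta/(s+2\beta)}(\ln M)^4$. For Lipschitz targets and noise-free labels, as in [5, Theorem 1.1], the choice $h=(A/M)^{1/(s+1)}$ gives the rate $(A/M)^{2/(s+1)}(\ln M)^4$. We do not claim that the noise-free rate is minimax optimal.

### 4.3 Optimality on every connected compact set

For a nonempty compact set $D\subseteq\mathbb B$, let $\mathcal P(D)$ be the set of laws of $(X_1,Y_1)$ on $D\times[0,1]$ which have a 1-Lipschitz regression function $\varphi\colon D\to[0,1]$. Put
$$\mathfrak R(D,M)=\inf_{\hat f}\sup_{\mathcal P(D)}\mathbb E\|\hat f-\varphi\|_\mu^2.$$
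The infimum runs over all estimators based on $2M$ samples. They may be randomized and may depend on $D$.

**Lemma 4.3.** *Let $h\in(0,1]$, and assume that $D$ contains $N\ge Mh^2$ points with pairwise distances at least $h$. Then $\mathfrak R(D,M)\ge h^2/300$.*

*Proof.* Let $\mu$ be uniform on these points $x_1,\dots,x_N$. For $\tau\in\{-1,1\}^N$, extend $\varphi_\tau(x_i)=\frac12+\tau_ih/8$ to a 1-Lipschitz function with values in $[0,1]$. Given $X_1$, let $Y_1$ be Bernoulli with mean $\varphi_\tau(X_1)$.

The Kullback–Leibler divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. If two sign vectors differ in one coordinate, the divergence between the laws of the $2M$ samples is therefore at most $\frac{2M}N\cdot\frac{4h^2}{15}\le\frac8{15}$. By Pinsker's inequality, their total variation distance is less than $0.52$.

Consequently, for uniformly distributed $\tau$, every guess of $\tau_i$ is wrong with probability at least $0.24$. Guess $\tau_i=1$ if $\hat f(x_i)\ge\frac12$, and $\tau_i=-1$ otherwise. A wrong guess implies $|\hat f(x_i)-\varphi_\tau(x_i)|\ge h/8$. The average risk is thus at least $0.24\,h^2/64\ge h^2/300$. ∎

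**Corollary 4.4.** *Let $M\ge2$ and $n\ge M^{15}$, and let $D\subseteq\mathbb B$ be compact and connected with diameter $\Delta>0$. Then the algorithm (1)–(2) satisfies*
$$\mathfrak R(D,M)\le\sup_{\mathcal P(D)}\mathcal E\lesssim\frac{(\ln M)^4}{\Delta}\,\mathfrak R(D,M).$$

*Proof.* The first inequality holds by definition. Let $N(h)$ be the largest number of points of $D$ with pairwise distances at least $h$. Let $h$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ with $N(h)\ge Mh^2$. By Lemma 4.3, it suffices to show that $\mathcal E\lesssim\Delta^{-1}h^2(\ln M)^4$ for every law in $\mathcal P(D)$. This is clear if $h=1$, since $\Delta\le2$.

If $h<1$, then $N=N(2h)<4Mh^2$. Choose $N$ points of $D$ with pairwise distances at least $2h$. The closed balls of radius $2h$ around them cover $D$. Since $D$ is connected, the graph which joins centers at distance at most $4h$ is connected. In particular, $\Delta\le4hN$.

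Traversing a spanning tree of this graph twice gives a curve which passes within $2h$ of each point of $D$. It satisfies
$$T\le1+8hN\le\frac{20hN}\Delta\le\frac{80Mh^3}\Delta.$$
Hence $\varepsilon^2=80h^2/\Delta$ is admissible in Theorem 4.1, and $T/(\varepsilon M)\le h\varepsilon\le\varepsilon^2$. Estimate (21), with $\varphi_0=\varphi$ extended to $\mathbb B$ and $\Lambda=\sigma=1$, gives the claim. ∎
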